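# When Screening Unbalances Pleiotropy: Sharp Limits and a Locally Optimal Test for Two-Sample Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) is often applied to exposure–outcome pairs chosen for their observational association. With valid instruments, the resulting distortion comes from shared sampling error, and independent data remove it. We show that under balanced pleiotropy the screen selects the pleiotropic effects themselves, so the distortion persists with independent data. We then determine what can be learned when the screening threshold is unknown. If the pleiotropic effects are i.i.d. normal, a test that keeps its level after every threshold has power at most that level, whatever population data it uses. For summary data with known independent normal errors and i.i.d. effects having all moments, we derive the sharp one-sided local power bound as the number of variants grows. For screens on the population association, this bound is nontrivial exactly when the pleiotropy is non-normal. Given the overlap between the screening and MR samples, we construct a test that attains every nontrivial bound. It needs no knowledge of the effect distributions or the threshold, and no external association study. For screens on the genetic covariance computed from the same summary data, a randomization version is valid for every number of variants and every threshold.

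## 1 Introduction

Mendelian randomization uses genetic variants as instruments to decide whether an association is causal [1]. The pairs submitted to it are usually those that already look associated. Jia and Chen [2] showed that this workflow inflates the type I error when the screen and the MR analysis share a sample. They restored validity, for an unspecified screening rule, using an independent estimate of the association. Their theory assumes a fixed number of valid instruments and treats pleiotropy as a separate issue. Within that model, an MR analysis on fresh samples is unaffected by screening.

Polygenic MR commonly relies on a weaker assumption. Variants may affect the outcome directly, provided the direct effects are balanced and unrelated to the effects on the exposure [3–5]. This assumption holds on average over trait pairs. In a given pair the two sets of effects have some chance alignment, which random-effects standard errors accommodate [4]. The same alignment is also a term of the population association. A screen on association therefore favours pairs in which pleiotropy imitates causation, and every new cohort from the population reproduces the imitation.

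Existing methods address different problems. Conditional selective inference uses a rule that is known [6, 7] or can be simulated [8], whereas the process that brings a pair to an investigator's attention is rarely recorded. Yekutieli [9] studies selection acting on random parameters in a Bayesian setting. Winner's-curse corrections in MR concern the selection of variants [10]. Other work models or diagnoses correlated pleiotropy of biological origin [11, 12].

The closest precedents for our use of non-normality are O'Connor and Price [13] and Mo and Zhao [14], who draw causal information from fourth moments of genetic effects. Mo and Zhao also show that selecting variants can destroy the independence of direct effects. We study the selection of trait pairs, for which we know of no earlier power bound or optimal test under pleiotropy.

We first prove an exact impossibility theorem for i.i.d. normal pleiotropy. For general i.i.d. effects with all moments, we then identify the Fisher information that survives a screen with unknown threshold. Finally, we construct an adaptive test that attains the corresponding one-sided local power bound whenever this information is positive. The test assumes independent variants, known normal sampling errors and known sample overlap. Its error guarantee needs only fair pleiotropic signs and bounds on the sizes of the effects and errors.

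Section 2 describes the failure and gives the impossibility theorem. Section 3 derives the power bound, Section 4 constructs the tests, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 The Problem under Balanced Pleiotropy

### 2.1 Model and conditional target

Let $G_1,\dots,G_K$ be uncorrelated standardized genotypes, and let

$$
X=\frac1{\sqrt K}\sum_{j=1}^K\alpha_jG_j+\varepsilon_X,\qquad
Y=\gamma X+\frac1{\sqrt K}\sum_{j=1}^K b_jG_j+\varepsilon_Y. \tag{1}
$$

The errors have finite variances and are independent of the genotypes and effects. They may depend on each other through confounding. The model of [2] has $b_j=0$. With $\Gamma_j=\gamma\alpha_j+b_j$, the population slope of $Y$ on $X$, given the effects, is

$$
\beta_{XY}=\frac{K^{-1}\sum_j\alpha_j\Gamma_j+\gamma\operatorname{Var}(\varepsilon_X)+\operatorname{Cov}(\varepsilon_X,\varepsilon_Y)}{K^{-1}\sum_j\alpha_j^2+\operatorname{Var}(\varepsilon_X)}. \tag{2}
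$$

We use the usual two-sample model for summary data from genome-wide association studies (GWAS) [5].

**Assumption 1 (Summary data and balanced pleiotropy).**

- (A1) We observe $x_j=\alpha_j+\eta_j$ and $y_j=\Gamma_j+e_j$. The errors $\eta_j,e_j$ are independent of one another and of the effects. They are centered normal with known positive variances $\sigma_{Xj}^2,\sigma_{Yj}^2$.
- (A2) Given $(\alpha_j,|b_j|)_{j\le K}$, the signs of the $b_j$ are independent and fair.

Power calculations use a stronger assumption.

**Assumption 2 (Identically distributed variants).** Assumption 1 holds with constant variances $\sigma_X^2,\sigma_Y^2$. The $\alpha_j$ and the $b_j$ form two independent i.i.d. sequences, with all moments finite and second moments positive. These laws and variances do not depend on $K$.

Assumption 2 corresponds to GWAS sample sizes proportional to $K$, so individual instruments may be weak.

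For known constants $\kappa_X,\kappa_Y\in[0,1]$, put

$$
\tilde x_j=\alpha_j+\kappa_X\eta_j,\qquad \tilde y_j=\Gamma_j+\kappa_Ye_j,\qquad S=\frac1{\sqrt K}\sum_j\tilde x_j\tilde y_j .
$$

A *screen* is an event $A=\{S\notin J\}$, where $J$ is an interval, possibly empty or unbounded. The interval may depend arbitrarily on $(\alpha_j,x_j,|b_j|)_{j\le K}$ and on auxiliary randomness independent of all effects and errors. The analyst does not know $J$. Three cases motivate this definition.

1. **Population or independent-cohort screens: $\kappa_X=\kappa_Y=0$.** By (2), one-sided and two-sided thresholds on $\beta_{XY}$ are screens, with or without independent estimation noise. When $\gamma=0$, so are thresholds on the correlation of $X$ and $Y$.
2. **Overlap with the outcome GWAS: $\kappa_X=0$.** In the normal approximation, $\kappa_Y$ is the fraction of the screening cohort included in that GWAS.
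3. **Genetic-covariance screens: $\kappa_X=\kappa_Y=1$.** Here $S$ is the cross-product of the summary statistics, the basic ingredient of genetic-correlation scans [15].

We test $\gamma=0$ at level $a\in(0,1/2)$. As in [2], the target is the rejection probability conditional on $A$. Write $\bar\Phi=1-\Phi$ and $z_{1-a}=\Phi^{-1}(1-a)$.

### 2.2 Inflation with independent samples

Under Assumption 2, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2$ of the null law of one pair $(x,y)$. Population moments below are taken under the null. Define

$$
f_S(x,y)=E(\tilde x\mid x)\,E(\tilde y\mid y),\qquad \omega^2=E\tilde x^2\,E\tilde y^2 .
$$

For $f$ odd in $y$, consider the score statistic

$$
T_f=\frac{\sum_jf(x_j,y_j)}{\{\sum_jf(x_j,y_j)^2\}^{1/2}} .
$$

At $\gamma=0$, the inverse-variance weighted (IVW) method has estimating function $xy$. MR-RAPS [5] has $x\psi(y)$ with $y\psi(y)\ge0$, and the weighted median [16] has $x|x|\operatorname{sign}(y)$. All three satisfy $xyf(x,y)\ge0$.

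**Proposition 1 (Failure of conventional scores).** Suppose Assumption 2 holds, $\gamma=0$, $f$ is odd in $y$, and $0<\|f\|<\infty$. For $c>0$,

$$
P(|T_f|>z_{1-a/2}\mid |S|>c\omega)\longrightarrow P(|Z_2|>z_{1-a/2}\mid |Z_1|>c),
$$

where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho_f=\langle f,f_S\rangle/(\omega\|f\|)$. If $\rho_f\ne0$, the limit exceeds $a$ and tends to one as $c\to\infty$. If the law of $\alpha_j$ is symmetric and $xyf(x,y)\ge0$, then $\rho_f>0$.

For IVW after a population screen,

$$
\rho_f^2=\frac{E\alpha^2}{E\alpha^2+\sigma_X^2}\cdot\frac{Eb^2}{Eb^2+\sigma_Y^2}.
$$

Larger GWAS therefore make the problem worse. If $\rho_f^2=1/2$ and the screen retains 5% of null pairs, a nominal 5% test rejects about one third of those retained.

### 2.3 An exact impossibility theorem

For normal pleiotropy, no correction valid at every threshold can retain power. The next theorem permits any data whose distribution is determined by the population law of $(G,X,Y)$. This includes individual-level cohorts of any size, external association studies, and the population law itself.

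**Theorem 1 (Impossibility under normal pleiotropy).** In (1), fix $K$, the genotype law and a nonzero vector $\alpha$. Let the $b_j$ be i.i.d. $N(0,\tau^2)$ with $\tau>0$. Suppose a test $\varphi\in[0,1]$ satisfies

$$
E(\varphi\mid\beta_{XY}>c)\le a \tag{3}
$$

when $\gamma=0$, for every real $c$ and every law of $(\varepsilon_X,\varepsilon_Y)$. Then (3) also holds for every $\gamma>0$, every error law and every $c\in[-\infty,\infty)$.

Appendix A proves both results. The idea is that a mixture of threshold screens tilts the law of $b$ exponentially in the direction $\alpha$. For a normal law this tilt is a translation along $\alpha$, which is also what a causal effect produces.

## 3 The Information That Survives Screening

For other laws, tilting and translation differ. This section measures the difference under Assumption 2.

### 3.1 Causal and selection scores

Let $p$ be the null density of $y$, and define

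$$
g(x)=E(\alpha\mid x),\qquad s(y)=\frac{E(e\mid y)}{\sigma_Y^2}=-\frac{p'(y)}{p(y)},\qquad v=Ey^2,\qquad I=Es(y)^2 .
$$

The score for $\gamma$ at zero is $f_C(x,y)=g(x)s(y)$. The weight $g$ is familiar from empirical Bayes MR [17]. Selection acts as a nuisance parameter with score $f_S$. The usual efficient-score projection [18] then suggests

$$
r=\frac{\langle f_C,f_S\rangle}{\|f_S\|^2},\qquad f^*=f_C-rf_S,\qquad \mathcal I=\|f^*\|^2 . \tag{4}
$$

**Proposition 2 (Surviving information).** Under Assumption 2, $\|f_S\|>0$ and $r\ge0$. If $\kappa_X=0$ and $d=(1-\kappa_Y)\sigma_Y^2$, then

$$
\mathcal I=\|g\|^2\,\frac{vI-1}{v-2d+d^2I}\ \ge\ \|g\|^2\left(I-\frac1v\right). \tag{5}
$$

In this case $\mathcal I>0$ if and only if the law of $b_j$ is not normal.

The factor $vI-1$ is the standardized Fisher information [19]. Identification by independent component analysis needs only one of the two effect distributions to be non-normal [14]. In (5), non-normal exposure effects cannot substitute for non-normal pleiotropy.

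### 3.2 The power bound

We allow competing tests to know both effect distributions. In addition to the summary data, they may observe

$$
S^{\rm ext}=S+t+\nu Z,
$$

where $Z$ is an independent standard normal variable, $\nu>0$ is fixed, and $t\in\mathbb R$ is unknown. When $\kappa_X=\kappa_Y=0$, this models an external estimate of $\sqrt K\operatorname{Cov}(X,Y)$, the kind of information used in [2]. Then $t$ is the scaled part of the covariance not due to the $K$ variants.

Write $E_{h,t}$ for expectation when $\gamma=h/\sqrt K$. Call a sequence of tests $\varphi_K$ *screening-proof* if

$$
\limsup_{K\to\infty}E_{0,t}(\varphi_K\mid S>c)\le a\qquad\text{for all real }c\text{ and }t. \tag{6}
$$

This requires only pointwise asymptotic validity after screens with positive limiting probability.

**Theorem 2 (Power bound).** Under Assumption 2, every screening-proof sequence satisfies

$$
\limsup_{K\to\infty}E_{h,t}(\varphi_K\mid S>c)\le\bar\Phi\left(z_{1-a}-h\sqrt{\mathcal I}\right) \tag{7}
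$$

for all $h>0$, $t\in\mathbb R$ and $c\in[-\infty,\infty)$.

Appendix B proves Proposition 2 and Theorem 2. The bound does not depend on $\nu$, and we will attain it without $S^{\rm ext}$. For population screens, an external association estimate therefore adds no local power.

### 3.3 The cost of protection

Take $\kappa_X=0$. Without screening, the full information is $\|g\|^2I$. By (5), a fraction at least $1-1/(vI)$ survives.

The squared efficacy of unscreened IVW is $\langle xy,f_C\rangle^2/\|xy\|^2\le\|g\|^2/v$. Hence, whenever $vI>2$, the bound exceeds the power that IVW has with no screening at all.

Suppose also that a fraction $p_0=P(b=0)>0$ of the instruments is valid. Cauchy–Schwarz and integration by parts give

$$
\sigma_Y\sqrt I\ \ge\ \sigma_YE\{s(y)\tanh(y/\sigma_Y)\}=E\operatorname{sech}^2(y/\sigma_Y)\ \ge\ p_0\,E\operatorname{sech}^2Z .
$$

Thus the surviving fraction tends to one as $\sigma_Y\to0$, even when valid instruments are a small minority.

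## 4 Screening-Proof Statistics

### 4.1 The feasible statistic

The oracle statistic $T_{f^*}$ requires the effect distributions. A feasible score must also be decorrelated from the summands $\tilde x_j\tilde y_j$, which are generally unobserved.

Stein's identity [20] handles the second difficulty. Put $d_{Xj}=(1-\kappa_X)\sigma_{Xj}^2$ and $d_{Yj}=(1-\kappa_Y)\sigma_{Yj}^2$, and define

$$
\mathcal D_jf=xyf-d_{Yj}\,x\,\partial_yf-d_{Xj}\,y\,\partial_xf+d_{Xj}d_{Yj}\,\partial_x\partial_yf .
$$

For smooth $f$ that is bounded together with these derivatives, Gaussian integration by parts in each coordinate gives

$$
E\{\tilde x_j\tilde y_jf(x_j,y_j)\mid\alpha_j,b_j\}=E\{\mathcal D_jf(x_j,y_j)\mid\alpha_j,b_j\}. \tag{8}
$$

The function on the right is observable, and the identity needs no model for the effects.

We estimate $f^*$ by score matching [21], with decorrelation imposed as a constraint. Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^2$ with kernel $\exp(-|z-z'|^2/2)$. For $f\in\mathcal H$, the functions $f,\partial_xf,\partial_yf,\partial_x\partial_yf$ are bounded by $\|f\|_{\mathcal H}$. The space is dense in $L_2$ of every Borel probability measure [22, Chapter 4]. For $K\ge8$, let

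$$
\mathcal B_K=\{f\in\mathcal H:\ f(x,-y)=-f(x,y),\ \|f\|_{\mathcal H}\le\log K\},
$$

$$
\hat Q(f)=\frac1K\sum_j\left(f^2-2x\,\partial_yf+2\sigma_{Xj}^2\partial_x\partial_yf\right)(x_j,y_j),\qquad
\hat C(f)=\frac1K\sum_j\mathcal D_jf(x_j,y_j).
$$

> **Algorithm 1. Screening-proof MR test.**
>
> **Input:** the summary statistics, their standard errors, and $\kappa_X,\kappa_Y$.
>
> 1. Minimize $\hat Q(f)$ over $f\in\mathcal B_K$ subject to $\hat C(f)=0$. Let $\hat f$ be the minimizer of smallest $\mathcal H$-norm.
> 2. Compute $\hat V=K^{-1}\sum_j\hat f(x_j,y_j)^2$.
> 3. Set $T=(K\hat V)^{-1/2}\sum_j\hat f(x_j,y_j)$ if $\hat V\ge1/\log K$, and $T=0$ otherwise.
> 4. Reject in favour of $\gamma>0$ if $T>z_{1-a}$.

Step 1 involves finitely many bounded linear functionals, so it is a finite-dimensional convex program. For odd $f$, both $\hat Q(f)$ and $\hat C(f)$ are unchanged when any $y_j$ changes sign. Hence $\hat f$ depends only on $(x_j,|y_j|)_{j\le K}$, and no sample splitting is needed.

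### 4.2 Post-screening validity

**Theorem 3 (Finite-$K$ error bound).** Suppose Assumption 1 holds, $\gamma=0$ and $K\ge8$. Condition on values of $(\alpha_j,|b_j|)_{j\le K}$ such that, for some $B\ge1$,

$$
\max_j\max\{|\alpha_j|,|b_j|,\sigma_{Xj},\sigma_{Yj}\}\le B,\qquad \frac1K\sum_j\alpha_j^2b_j^2\ge B^{-2}. \tag{9}
$$

There is a universal constant $C$ such that, for every screen $A$, every $z\ge0$ and every $\ell\ge\log K$,

$$
P(T>z,\,A)\le\left\{\bar\Phi(z)+\frac{CB^6\ell^4}{\sqrt K}\right\}P(A)+Ce^{-\ell}. \tag{10}
$$

The same bound holds for $-T$.

The sizes of the pleiotropic effects may depend arbitrarily on instrument strength. For fixed $B$, the choice $\ell=\log\{K/P(A)\}$ gives conditional level at most $a+o(1)$ whenever $\log\{1/P(A)\}=o(K^{1/8})$. This range includes phenome-wide searches of polynomial size.

**Corollary 1 (Large searches).** Suppose Assumption 2 holds, and fix $q>0$.

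(i) If $\gamma=0$, then $P(T>z_{1-a}\mid A)\le a+o(1)$ uniformly over screens with $P(A)\ge K^{-q}$. In particular, Algorithm 1 is screening-proof.

(ii) Suppose at most $k\le K^{1/3}$ pairs are selected from at most $K^q$ candidates, where $k$ is nonrandom. Suppose the null pairs share the same model and each is selected by a screen. Then rejecting when $T>z_{1-a/k}$ has familywise error at most $a+o(1)$.

Part (ii) requires a correction only for the pairs followed up. It covers selection of the $k$ strongest associations among outcomes that are independent given the exposure effects and data. Appendix C proves the theorem and the corollary.

### 4.3 Power

**Theorem 4 (Adaptive optimality).** Suppose Assumption 2 holds and $\mathcal I>0$. For $\gamma=h/\sqrt K$ with $h\ge0$, and every $c\in[-\infty,\infty)$,

$$
P(T>z_{1-a}\mid S>c)\longrightarrow\bar\Phi\left(z_{1-a}-h\sqrt{\mathcal I}\right).
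$$

One test therefore attains (7) for all such effect distributions, local alternatives and thresholds. When $\mathcal I=0$, the constant test $\varphi=a$ attains it. The proof is in Appendix D.

### 4.4 An exact version for genetic-covariance screens

When $\kappa_X=\kappa_Y=1$, the statistic $S$ is observed, and the error terms in (10) can be removed. We modify the Monte Carlo sign-flip test [23].

Fix an integer $L\ge3$. Generate $L^2-1$ further data sets by independently randomizing the signs of the $y_j$. Compute $(S,T)$ for all $L^2$ data sets, sort them by $S$, and divide them into $L$ consecutive blocks of size $L$. In every block except the first and last, mark the $\lfloor aL\rfloor$ data sets with the largest $T$. Break all ties at random. Reject if the observed data set is marked, and call this test $\varphi_{K,L}$.

**Theorem 5 (Validity at every threshold).** Let $\kappa_X=\kappa_Y=1$, and set $T=0$ if $K<8$. Under Assumption 1 and $\gamma=0$,

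$$
E(\varphi_{K,L}\mid A)\le a
$$

for all $K$ and $L$ and every screen of positive probability. Under the conditions of Theorem 4,

$$
\lim_{L\to\infty}\limsup_{K\to\infty}\left|E(\varphi_{K,L}\mid S>c)-\bar\Phi\left(z_{1-a}-h\sqrt{\mathcal I}\right)\right|=0 .
$$

The proof is in Appendix D.

## 5 Discussion

Balanced pleiotropy describes a population of trait pairs, and it need not hold among pairs chosen for their association. Independent samples do not restore it. After a population screen with unknown threshold, all local evidence for causation comes from the non-normal shape of the pleiotropic effects.

The optimal score shows how that evidence is used. For $\kappa_X=0$ it equals $g(x)\{(1+rd)s(y)-ry\}$. When $s$ is bounded and $r>0$, a very large outcome association in the hypothesized direction counts against causation. Such a variant offers another explanation for why the pair passed the screen. Proposition 1 shows that merely downweighting it is not enough.

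The inflation in a particular study depends on how much the instruments contribute to the variation in association across pairs. Large independent variation from other sources dilutes it. Our guarantees do not require this contribution to be known, and an analyst who knows the screening rule may be able to do better than (7).

We have treated the null of no causal effect, with independent variants, nonoverlapping exposure and outcome GWAS, and known $\kappa_X,\kappa_Y$. Pleiotropy that is already directional or correlated before selection is outside the model. Optimality is local and one-sided. The constant in (10) and the radius $\log K$ are not tuned for small $K$, and we report no numerical study. Confidence intervals and linkage disequilibrium remain open.

## Appendix A. Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

The variables $\tilde x\tilde y$ and $f(x,y)$ are centered. Their variances are $\omega^2$ and $\|f\|^2$, and their covariance is $\langle f,f_S\rangle$. The central limit theorem and the law of large numbers give the stated limit.

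If $0<|\rho_f|<1$, then $P(|Z_2|>z_{1-a/2}\mid Z_1)$ is strictly increasing in $|Z_1|$ and tends to one. This gives both claims about the limit. They are immediate if $|\rho_f|=1$.

By symmetry of $b$, the value $E(b\mid y)$ is a positive multiple of

$$
\int b\sinh(by/\sigma_Y^2)\,e^{-b^2/(2\sigma_Y^2)}\,dP(b).
$$

It has the strict sign of $y$, and so does $E(\tilde y\mid y)=(1-\kappa_Y)E(b\mid y)+\kappa_Yy$. The same argument applies to $x$ when $\alpha$ is symmetric. Thus $f_S$ has the strict sign of $xy$. Since $xy\ne0$ almost surely and $\|f\|>0$, we get $\langle f,f_S\rangle>0$. ∎

### A.2 Proof of Theorem 1

Fix $\gamma>0$ and an error law. Then

$$
Y=K^{-1/2}\sum_j\Gamma_jG_j+(\gamma\varepsilon_X+\varepsilon_Y).
$$

Compare this model with the null model whose errors are $(\varepsilon_X,\gamma\varepsilon_X+\varepsilon_Y)$. Given $\Gamma$, the two models have the same population law, and hence the same $\beta_{XY}$ and the same data law. They differ only in that $\Gamma$ is $N(\gamma\alpha,\tau^2I_K)$ in one and $N(0,\tau^2I_K)$ in the other. The likelihood ratio is

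$$
\Lambda=\exp\left(\frac{\gamma\,\alpha\cdot\Gamma}{\tau^2}-\frac{\gamma^2|\alpha|^2}{2\tau^2}\right).
$$

By (2), $\Lambda$ is a positive constant times $e^{\theta\beta_{XY}}$ for some $\theta>0$. For real $c$ and $\theta\ge0$,

$$
e^{\theta u}1\{u>c\}=e^{\theta c}1\{u>c\}+\int_c^\infty\theta e^{\theta c'}1\{u>c'\}\,dc'. \tag{11}
$$

By assumption, $E_0[(\varphi-a)1\{\beta_{XY}>c'\}]\le0$ for every $c'$. Fubini's theorem and (11) give $E_0[(\varphi-a)\Lambda1\{\beta_{XY}>c\}]\le0$, which is (3) under the alternative. Letting $c\to-\infty$ gives the remaining case. ∎

## Appendix B. Proofs of Proposition 2 and Theorem 2

### B.1 Proof of Proposition 2

We have $E\{ys(y)\}=E(ye)/\sigma_Y^2=1$, and Jensen's inequality gives $I\le\sigma_Y^{-2}$. With $d=(1-\kappa_Y)\sigma_Y^2$, it follows that $dI\le1$. Also,

$$
E(\tilde y\mid y)=y-d\,s(y),\qquad E(\tilde x\mid x)=(1-\kappa_X)g(x)+\kappa_Xx .
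$$

Therefore

$$
\langle f_C,f_S\rangle=\{(1-\kappa_X)\|g\|^2+\kappa_XE\alpha^2\}(1-dI)\ge0 .
$$

Since $\langle xy,f_S\rangle\ge E\alpha^2Eb^2>0$, we have $f_S\ne0$. Similarly, $E\{xg(x)\}=E\alpha^2$ shows that $g\ne0$.

If $\kappa_X=0$, then

$$
\mathcal I=\|g\|^2\left\{I-\frac{(1-dI)^2}{v-2d+d^2I}\right\}=\|g\|^2\frac{vI-1}{v-2d+d^2I}.
$$

The denominator lies in $(0,v]$. Cauchy–Schwarz gives $vI\ge1$, which proves (5). We have $vI=1$ exactly when $s(y)=y/v$, that is, when $y$ is normal. Dividing characteristic functions shows that $y=b+e$ is normal exactly when $b$ is. ∎

### B.2 Proof of Theorem 2

**Step 1: change of measure.** Work with the coordinates $(\alpha_j,\eta_j,b_j,y_j)$ under the null, and write $e_j=y_j-b_j$. The likelihood ratio of $\gamma=h/\sqrt K$ is

$$
\Lambda_K=\exp\Big(hD_K-\frac{h^2}{2K\sigma_Y^2}\sum_j\alpha_j^2\Big),\qquad D_K=\frac1{\sigma_Y^2\sqrt K}\sum_j\alpha_je_j .
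$$

It has mean one and converges in law to a lognormal variable of mean one. It is therefore uniformly integrable.

Let $S_K^0=K^{-1/2}\sum_j\tilde x_j(b_j+\kappa_Ye_j)$. In these coordinates, the screening statistic of the alternative is $S_K^0+\delta_K$, where

$$
\delta_K=h(1-\kappa_Y)K^{-1}\sum_j\tilde x_j\alpha_j\ \xrightarrow{p}\ \delta=h(1-\kappa_Y)E\alpha^2 .
$$

**Step 2: a joint limit.** The conditional means of $D_K$ and $S_K^0$ given the summary data are

$$
\Delta_K=K^{-1/2}\sum_jf_C(x_j,y_j),\qquad M_K=K^{-1/2}\sum_jf_S(x_j,y_j).
$$

Put $R_K=(D_K-\Delta_K,\ S_K^0-M_K)$. Given the data, this is a normalized sum of independent centered vectors. The averages of their conditional covariances and third absolute moments converge almost surely. By Lyapunov's theorem, the conditional law of $R_K$ converges almost surely to a fixed centered normal law, possibly degenerate.

Define the random function

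$$
\psi_K(u)=E_Z\,\varphi_K\big((x_j,y_j)_{j\le K},\ M_K+u+\nu Z\big).
$$

It takes values in $[0,1]$ and is $1/\nu$-Lipschitz. Such functions form a compact set under locally uniform convergence.

Fix $h,t,c$. Choose a subsequence that attains the limsup in (7) and along which

$$
(\psi_K,\Delta_K,M_K,R_K)\Rightarrow(\psi,\Delta,M,R).
$$

The pair $(\Delta,M)$ is centered normal. By the conditional convergence above, $R=(R_1,R_2)$ is independent of $(\psi,\Delta,M)$. Also, $M+R_2\sim N(0,\omega^2)$ has no atoms.

**Step 3: the limiting power.** Weighting the law of $R$ by $e^{hR_1}$ translates $R_2$ by $h\operatorname{Cov}(R_1,R_2)$. Put

$$
\mu=\delta+h\operatorname{Cov}(R_1,R_2),\qquad \Psi=\psi(R_2+\mu+t),\qquad H=\{M+R_2+\mu>c\}.
$$

By uniform integrability, the conditional power converges along the subsequence to

$$
\frac{E(\Psi e^{h\Delta}1_H)}{E(e^{h\Delta}1_H)}. \tag{12}
$$

**Step 4: a least favourable mixture of screens.** Condition (6) gives

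$$
E[\{\psi(R_2+t')-a\}1\{M+R_2>c'\}]\le0
$$

for all real $t'$ and $c'$. Let $\theta=hr\ge0$. By (11), the inequality remains true after inserting the factor $e^{\theta(M+R_2)}$. Dominated convergence extends it to $c'=-\infty$.

The factor $e^{\theta R_2}$ translates $R_2$ by $\mu'=\theta\operatorname{Var}(R_2)$. Taking $t'=t+\mu-\mu'$ and $c'=c-\mu+\mu'$ yields

$$
E\{(\Psi-a)e^{\theta M}1_H\}\le0 .
$$

Let $\mathbb Q$ have density proportional to $e^{\theta M}1_H$. Then $E_{\mathbb Q}\Psi\le a$.

By (4), $\Delta^*=\Delta-rM$ is $N(0,\mathcal I)$ and independent of $(M,R_2)$. It therefore has the same law under $\mathbb Q$. Since $h\Delta=h\Delta^*+\theta M$, expression (12) equals

$$
E_{\mathbb Q}\big(\Psi e^{h\Delta^*-h^2\mathcal I/2}\big).
$$

The Neyman–Pearson lemma bounds this by $\bar\Phi(z_{1-a}-h\sqrt{\mathcal I})$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Throughout, $C$ denotes a universal constant whose value may change. We use two standard results.

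The first is Bentkus's theorem [24]. Let $Z_j$ be independent centered vectors in $\mathbb R^2$ whose sum has invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $N(0,\Sigma)$ by at most $C\sum_jE|\Sigma^{-1/2}Z_j|^3$.

The second concerns independent centered elements $Z_j$ of a separable Hilbert space. For $\ell\ge2$, symmetrization and the Khintchine–Kahane inequality [25] give

$$
\Big\|\sum_jZ_j\Big\|_{L_\ell}\le C\sqrt\ell\,\Big(\sum_j\|Z_j\|_{L_\ell}^2\Big)^{1/2}.
$$

By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
\Big\|\frac1K\sum_jZ_j\Big\|\le C\sqrt{\ell/K}\,\max_j\|Z_j\|_{L_\ell}. \tag{13}
$$

### C.1 Normal approximation inside a rare half-space

**Lemma 1.** Let $\xi$ be a vector of independent fair signs. Let $u,w$ be Euclidean unit vectors with

$$
\max\big(\|u\|_\infty,\ \|w\|_\infty,\ |u\cdot w|\big)\le\epsilon. \tag{14}
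$$

For every half-line $H$, every real $z$ and every $\ell\ge1$,

$$
\big|P(u\cdot\xi>z,\ w\cdot\xi\in H)-\bar\Phi(z)P(w\cdot\xi\in H)\big|\le C\ell\epsilon\,P(w\cdot\xi\in H)+e^{-\ell}.
$$

*Proof.* The variable $w\cdot\xi$ has finite support, and $w$ may be replaced by $-w$. We may therefore take $H=(c,\infty)$. We may also assume that $\ell\epsilon$ is below a small universal constant, since otherwise the claim is trivial. If $c>\sqrt{2\ell}$, Hoeffding's inequality gives $P(w\cdot\xi>c)\le e^{-\ell}$, which suffices.

Otherwise put $t=\max(c,0)$, so that $t^2\epsilon\le1$. Let $P_t$ have density proportional to $e^{tw\cdot\xi}$. Under $P_t$, the signs are independent with means $\tanh(tw_j)$. The inequality $|\tanh x-x|\le|x|^3$ gives

$$
|E_t(u\cdot\xi)|\le t\epsilon+t^3\epsilon^2\le2t\epsilon,\qquad |E_t(w\cdot\xi)-t|\le t^3\epsilon^2\le t\epsilon .
$$

The covariance matrix of $(u\cdot\xi,w\cdot\xi)$ differs entrywise from the identity by at most $\epsilon+t^2\epsilon^2\le2\epsilon$. The third absolute central moments of the summands total at most $C\epsilon$.

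The normal law with this mean and covariance is within $C(1+t)\epsilon$ of $N((0,t),I_2)$ in total variation. By Bentkus's theorem, the $P_t$-law of the pair is within $\delta=C(1+t)\epsilon$ of $N((0,t),I_2)$ on every convex set.

Let $q(x)=e^{-t(x-t)}1\{x>c\}$. Then

$$
P(u\cdot\xi>z\mid w\cdot\xi>c)=\frac{E_t[q(w\cdot\xi)1\{u\cdot\xi>z\}]}{E_t\,q(w\cdot\xi)}.
$$

The function $q$ takes values in $[0,1]$, and its superlevel sets are intervals. Integrating over these sets shows that the numerator and denominator are within $\delta$ of $\bar\Phi(z)\bar q$ and $\bar q$, respectively, where

$$
\bar q=Eq(t+Z)\ge\int_0^{1/(1+t)}e^{-tx}\phi(x)\,dx\ge\frac{e^{-1}\phi(1)}{1+t}.
$$

Hence $\delta/\bar q\le C(1+t)^2\epsilon\le C\ell\epsilon\le1/2$. The ratio differs from $\bar\Phi(z)$ by at most $2\delta/(\bar q-\delta)\le C\ell\epsilon$. ∎

### C.2 Proof of Theorem 3

We may assume that $B^6\ell^4/\sqrt K$ is below a small universal constant.

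**Step 1: reduction to random signs.** Let $\xi_j=\operatorname{sign}(y_j)$. Let $\mathcal F$ be generated by all $\alpha_j,\eta_j,\xi_jb_j,\xi_je_j$ and the auxiliary randomness of the screen. Negating any one pair $(b_j,e_j)$ preserves the joint law, fixes these generators and flips $\xi_j$. Thus, given $\mathcal F$, the $\xi_j$ are independent fair signs. Both $\hat f$ and the screening interval $J$ are $\mathcal F$-measurable.

Put $W=K^{-1}\sum_j\tilde x_j^2\tilde y_j^2$, which is positive almost surely by (9). On $\{\hat V\ge1/\log K\}$, define the $\mathcal F$-measurable unit vectors

$$
u_j=\frac{\hat f(x_j,|y_j|)}{\sqrt{K\hat V}},\qquad w_j=\frac{\xi_j\tilde x_j\tilde y_j}{\sqrt{KW}} .
$$

Then $T=u\cdot\xi$ and $S=\sqrt W\,w\cdot\xi$.

**Step 2: concentration.** Let $Z_j\in\mathcal H$ represent the functional

$$
f\mapsto\tilde x_j\tilde y_jf(x_j,y_j)-\mathcal D_jf(x_j,y_j).
$$

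The $Z_j$ are independent, and they are centered by (8). Moreover,

$$
\|Z_j\|_{\mathcal H}\le|\tilde x_j\tilde y_j|+(|x_j|+B^2)(|y_j|+B^2).
$$

Normal moment bounds give $\|Z_j\|_{L_\ell}\le CB^4\ell$ and $\|\tilde x_j^2\tilde y_j^2\|_{L_\ell}\le CB^4\ell^2$. By (9), $EW\ge B^{-2}$.

Apply (13) to $\bar Z=K^{-1}\sum_jZ_j$ and to $W-EW$. The resulting bound on $|W-EW|$ is $CB^4\ell^{5/2}/\sqrt K\le B^{-2}/2$. Apply also the bound $P(|Z|>2\sqrt\ell)\le2e^{-2\ell}$ to the $2K$ standardized errors. Outside an event of probability at most $6e^{-\ell}$, we obtain

$$
\|\bar Z\|_{\mathcal H}\le\frac{CB^4\ell^{3/2}}{\sqrt K},\qquad W\ge\frac1{2B^2},\qquad \max_j|\tilde x_j\tilde y_j|\le9B^2\ell. \tag{15}
$$

**Step 3: decorrelation.** Since $\hat C(\hat f)=0$,

$$
u\cdot w=\frac{\langle\bar Z,\hat f\rangle_{\mathcal H}}{\sqrt{\hat VW}} .
$$

Suppose (15) holds and $\hat V\ge1/\log K$. The bound $\|\hat f\|_{\mathcal H}\le\log K\le\ell$ gives

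$$
|u\cdot w|\le\frac{CB^5\ell^3}{\sqrt K},\qquad \|u\|_\infty\le\frac{\ell^{3/2}}{\sqrt K},\qquad \|w\|_\infty\le\frac{CB^3\ell}{\sqrt K}.
$$

Let $\mathcal G\in\mathcal F$ be the event that $\hat V\ge1/\log K$ and (14) holds with $\epsilon=CB^5\ell^3/\sqrt K$. Since $T>z\ge0$ requires $\hat V\ge1/\log K$, we have $P(T>z,\mathcal G^c)\le6e^{-\ell}$.

The complement of $J$ is a disjoint union of at most two half-lines. On $\mathcal G$, Lemma 1 therefore gives

$$
P(T>z,A\mid\mathcal F)\le\{\bar\Phi(z)+C\ell\epsilon\}P(A\mid\mathcal F)+2e^{-\ell}.
$$

Taking expectations proves (10). Replacing $u$ by $-u$ proves the bound for $-T$. ∎

### C.3 Proof of Corollary 1

Take $B=K^{1/50}$ and $\ell=(q+1)\log K$. The first condition in (9) fails with probability $o(K^{-q})$, by a union bound and Markov's inequality with a sufficiently high moment. The second fails with exponentially small probability, by Hoeffding's inequality for $\min(\alpha_j^2b_j^2,1)$.

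Averaging (10) over the effects gives, uniformly in $A$ and $z\ge0$,

$$
P(T>z,A)\le\{\bar\Phi(z)+o(K^{-1/3})\}P(A)+o(K^{-q}).
$$

Dividing by $P(A)$ proves (i). For (ii), sum over the null pairs, whose selection probabilities total at most $k$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

Work first under the null. Let $\|\cdot\|_K$ denote the empirical $L_2$ norm.

**Step 1: the population criterion.** Gaussian integration by parts and (8) give

$$
E\hat C(f)=\langle f,f_S\rangle,\qquad
Q(f):=E\hat Q(f)=\|f\|^2-2\langle f,f_C\rangle .
$$

By (4),

$$
Q(f)=\|f-f^*\|^2-\mathcal I-2r\langle f,f_S\rangle. \tag{16}
$$

The linear terms of $\hat Q$ and $\hat C$ are inner products of $f$ with averages of i.i.d. square-integrable elements of $\mathcal H$. The quadratic term is the inner product of $f\otimes f$ with such an average in $\mathcal H\otimes\mathcal H$. Each average is within $O_p(K^{-1/2})$ of its mean. Hence

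$$
\sup_{\|f\|_{\mathcal H}\le2\log K}\Big\{|\hat Q(f)-Q(f)|+|\hat C(f)-\langle f,f_S\rangle|+\big|\|f\|_K^2-\|f\|^2\big|\Big\}=o_p(1). \tag{17}
$$

**Step 2: consistency.** Reflection in $y$ preserves both $\mathcal H$ and the null law. Thus the odd elements of $\mathcal H$ are dense among the odd elements of $L_2$, which include $f^*$ and $f_S$.

Choose an odd $f_1\in\mathcal H$ with $\langle f_1,f_S\rangle=1$. Fix $\delta>0$. Since $\langle f^*,f_S\rangle=0$, we can approximate $f^*$ and subtract a small multiple of $f_1$ to obtain an odd $f_0\in\mathcal H$ with

$$
\langle f_0,f_S\rangle=0,\qquad\|f_0-f^*\|\le\delta .
$$

The function $f_0-\hat C(f_0)f_1/\hat C(f_1)$ converges to $f_0$ in $\mathcal H$ in probability. It is feasible with probability tending to one.

Optimality of $\hat f$ and (17) give $Q(\hat f)\le Q(f_0)+o_p(1)$ and $\langle\hat f,f_S\rangle=o_p(1)$. By (16), $\|\hat f-f^*\|\le\delta+o_p(1)$. Applying (17) to $\hat f-f_0$ and the law of large numbers to $f_0-f^*$ gives

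$$
\|\hat f-f^*\|_K\le\|\hat f-f_0\|_K+\|f_0-f^*\|_K\le3\delta+o_p(1).
$$

Since $\delta$ is arbitrary, $\|\hat f-f^*\|_K=o_p(1)$. In particular, $\hat V\xrightarrow{p}\mathcal I>0$.

**Step 3: linearization.** Given $(x_j,|y_j|)_{j\le K}$, the sum $K^{-1/2}\sum_j(\hat f-f^*)(x_j,y_j)$ is a weighted sum of independent fair signs. Its conditional second moment is $\|\hat f-f^*\|_K^2=o_p(1)$. Therefore

$$
T=(\Delta_K-rM_K)/\sqrt{\mathcal I}+o_p(1).
$$

The limit calculation in Appendix B.2 now applies with $\Psi=1\{\Delta^*>z_{1-a}\sqrt{\mathcal I}\}$. For this choice, (12) equals $\bar\Phi(z_{1-a}-h\sqrt{\mathcal I})$. ∎

### D.2 Proof of Theorem 5

Condition on the $\sigma$-field $\mathcal F$ of Appendix C.2. The $L^2$ data sets, together with their tie-breaking variables, are exchangeable.

Fix a half-line $H$. The data sets with $S\in H$ form an initial or final segment of the sorted list. If this segment meets $i\ge1$ blocks, it has at least $(i-1)L$ members. One of those blocks is an unmarked end block, so the segment contains at most $(i-1)aL$ marks. Thus at most a fraction $a$ of its members are marked. Exchangeability gives

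$$
P(\varphi_{K,L}=1,\ S\in H\mid\mathcal F)\le a\,P(S\in H\mid\mathcal F).
$$

Summing over the half-lines that form the screen and taking expectations proves validity.

For power, first work under the null and fix $L$. By Appendices C.2, C.3 and D.1, condition (14) holds with $\epsilon\to0$, with probability tending to one. Bentkus's theorem shows that the $L^2$ pairs $(S/\sqrt W,T)$ converge jointly to independent $N(0,I_2)$ vectors. The marking rule is almost surely continuous at this limit.

In the limit, the observed data set lies in an end block with probability $2/L$. Otherwise its value of $T$ is compared with $L-1$ independent standard normal variables. The relevant order statistic converges to $z_{1-a}$ as $L\to\infty$. Hence

$$
\lim_{L\to\infty}\limsup_{K\to\infty}P_0\big(\varphi_{K,L}\ne1\{T>z_{1-a}\}\big)=0 .
$$

Uniform integrability of $\Lambda_K$ transfers this statement to $\gamma=h/\sqrt K$. The event $\{S>c\}$ has positive limiting probability, so Theorem 4 completes the proof. ∎
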